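\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\eb}{\bar\epsilon_T}

\title{\bf Posterior contraction without tests for time-varying count autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-varying Poisson autoregressions describe counts whose dynamics drift. Roy and Karmakar gave posterior contraction rates for two such models under B-spline priors. First, we note that their theorems, as stated, have a one-line proof, because the squared distance in them never exceeds $2/T$. We then prove the substantive claim behind these theorems, contraction in average negative log-affinity, for both models at once and without tests. The argument rests on the fact that the intensities are polynomials with nonnegative coefficients in the parameters. Applying it a second time removes the prior-dependent logarithmic factor from the rate. For the INGARCH model the log-affinity claim needs a support condition, and we show that it is false under the original assumptions alone.
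\end{abstract}

\section{Introduction}

Poisson autoregressions and their INGARCH extensions are standard models for dependent counts \citep{ferland,fokianos}. \citet{rk}, hereafter RK, let the coefficients vary with time and gave them B-spline priors. Their Theorems 1 and 2 are posterior contraction rates in an average Hellinger distance. A parallel development for Gaussian volatility models is in \citet{kr}.

The only earlier proof of these theorems that we know of is RK's own; our comments refer to its arXiv version. Following \citet{ning}, it aims first at contraction in average negative log-affinity. It constructs Neyman--Pearson tests and extends them to balls of alternatives through second moments of likelihood ratios. This calls for exponential moments of the process under every alternative in a sieve, and for a separate analysis of each model. It also uses first-order expansions without remainder bounds, and it needs the coefficients to exceed a negative power of $T$ outside a set of exponentially small prior mass, which the stated priors do not provide. We use no step of that proof.

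Our first observation is that RK's squared distance is the squared Hellinger distance between the \emph{joint} laws, divided by $T$. It is at most $2/T$, and both theorems follow at full strength. This says nothing about the posterior, so most of this paper concerns the log-affinity. With $L$ the likelihood ratio, we use
\begin{equation}\label{eq:split}
\int_A L\,d\Pi\le\Big(\sup_A L\Big)^{1/2}\int_A\sqrt L\,d\Pi .
\end{equation}
The mean of $\sqrt L$ is the affinity itself, so the last integral needs no work. To bound the supremum we round the parameters down on a logarithmic grid. Positivity of the model shows that this costs at most a factor of two in likelihood. No moments of the process under alternatives are needed.

The general devices are known. The split \eqref{eq:split} goes back to the consistency argument of \citet{wh}. Rates for fractional powers of the likelihood are due to \citet{zhang} and \citet{bpy}, and \citet{xing} uses such powers to study ordinary posteriors for non-i.i.d.\ data. Our rounding is a form of the upper bracketing in \citet{bsw}, who also discard sets of exponentially small prior mass. The bound on the denominator follows \citet{ggv} and \citet{sg}. Excluding large models because they give little mass to a neighborhood of the truth is an idea we take from \citet{glv}. What we add is the short verification for these count models, in particular Lemmas~\ref{lem:max} and~\ref{lem:id}.

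Section~\ref{sec:model} recalls the models and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their scope. All proofs are in Section~\ref{sec:proof}.

\section{Modeling}\label{sec:model}

The models have order one, as in RK's theorems. For a function $g$ on $[0,1]$, write $g_t=g(t/T)$. Let $B_1,\dots,B_K$ be the B-splines of a fixed order $m$ on $K-m+1$ equal subintervals of $[0,1]$. They are nonnegative and sum to one.

\subsection{Time-varying INGARCH model for counts}

In the TVBINGARCH model, $X_0\sim\mathrm{Poisson}(\lambda_0)$ with $\lambda_0>0$ and, given the past,
\begin{equation}\label{eq:model}
X_t\sim\mathrm{Poisson}(\lambda_t),\qquad
\lambda_t=\mu_t+a_tX_{t-1}+b_t\lambda_{t-1},\qquad 1\le t\le T.
\end{equation}
The prior $\Pi$ sets
\[
\mu=\sum_{j=1}^{K_1}\alpha_jB_j,\quad
a=\sum_{j=1}^{K_2}M_1\theta_jB_j,\quad
b=\sum_{j=1}^{K_3}M_2\eta_jB_j,\quad
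M_i=\frac{\tau_i}{\tau_0+\tau_1+\tau_2}.
\]
The $\alpha_j$ are half-normal with a fixed scale, the $\theta_j,\eta_j,\tau_i$ are uniform on $(0,1)$, $\lambda_0$ is inverse gamma, and
\begin{equation}\label{eq:K}
\Pi(K_i=k)=b_{i1}\exp\{-b_{i2}k(\log k)^{b_{i3}}\},\qquad k\ge m,
\end{equation}
where $b_{i1},b_{i2}>0$ and $0\le b_{i3}\le1$. All these variables are independent.

\subsection{Time-varying auto-regressive model for counts}

The TVBARC model is \eqref{eq:model} with $b=0$. The variables $K_3,\eta_j,\tau_2,\lambda_0$ are absent, and the likelihood is conditional on $X_0$. We treat both models together, omitting for TVBARC every term that involves an absent quantity. Put $t_0=0$ for TVBINGARCH and $t_0=1$ for TVBARC. Unless indicated otherwise, $t$ runs from $t_0$ to $T$.

\subsection{Model properties}\label{sec:prop}

A parameter $\psi$ consists of the $K_i$ and a vector $\vartheta\in(0,\infty)^D$ listing the spline coefficients $\alpha_j,M_1\theta_j,M_2\eta_j$ and $\lambda_0$. Let $f_\psi$ be the joint mass function of $X_{t_0},\dots,X_T$. A star marks true quantities, and $\Delta g=g-g^*$. We need two consequences of \eqref{eq:model}.

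First, by induction on $t$, for fixed data and fixed $K_i$ the intensity $\lambda_t$ is a polynomial in $\vartheta$ of degree at most $t+1$ with nonnegative coefficients. Second, the errors $e_t=\lambda_t-\lambda_t^*$ satisfy
\begin{equation}\label{eq:err}
e_t-b_te_{t-1}=\Delta\mu_t+\Delta a_t\,X_{t-1}+\Delta b_t\,\lambda^*_{t-1},\qquad t\ge1.
\end{equation}

\section{Large-sample properties}\label{sec:theory}

Throughout, $\IE$ is expectation under the true law and $X^{(T)}$ denotes the data.

\medskip\noindent\underline{Definition.} The posterior contracts at rate $\epsilon_T$ in a loss $q_T$ if $\IE\,\Pi(q_T>M_T\epsilon_T\mid X^{(T)})\to0$ whenever $M_T\to\infty$.

\medskip
We consider three losses, the integrals being with respect to counting measure:
\[
d_T^2=\frac1T\int\big(\sqrt{f_\psi}-\sqrt{f^*}\big)^2,\quad
r_T^2=-\frac1T\log\int\sqrt{f_\psi f^*},\quad
h_T^2=\frac1{2T}\sum_t\big(\sqrt{\lambda_t}-\sqrt{\lambda_t^*}\big)^2 .
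\]
The first appears in RK's statements and the second in their proofs. The third comes at no extra cost, and $2h_T^2$ bounds the time average of the squared Hellinger distances between the conditional laws.

Let $\mu^*,a^*,b^*$ be H\"older functions of regularity $\iota_1,\iota_2,\iota_3>0$. With $i$ ranging over the functions present in the model, put $\iota=\min_i\iota_i$ and
\[
\epsilon_T=\max_i\Big(\frac{\log T}{T}\Big)^{\iota_i/(2\iota_i+1)}(\log T)^{(1-b_{i3})/2},
\qquad
\eb=\Big(\frac{\log T}{T}\Big)^{\iota/(2\iota+1)} .
\]
Here $\epsilon_T$ is RK's rate, and $\eb\le\epsilon_T$ for $T\ge3$.

\subsection{TVBARC structure}

\noindent Assumptions (A): For some $0<M_\mu<M_X$ and $\rho>0$,
\begin{itemize}
\item[(A.1)] $\IE X_0<M_X$;
\item[(A.2)] $\sup\mu^*<M_\mu$ and $\sup a^*<1-M_\mu/M_X$;
\item[(A.3)] $\inf\min(\mu^*,a^*)>\rho$.
\end{itemize}

\begin{theorem}\label{th:ar}
Consider the TVBARC model under (A.1)--(A.3).
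\begin{itemize}
\item[(a)] The posterior contracts at rate $\epsilon_T$ in $d_T$.
\item[(b)] If $m\ge\iota$, it contracts at rate $\eb$, and hence at rate $\epsilon_T$, in $r_T$ and in $h_T$.
\end{itemize}
\end{theorem}

Part (a) is RK's Theorem 1. The condition $m\ge\iota$ is implicit in their use of the spline approximation rate.

\subsection{TVBINGARCH structure}

\noindent Assumptions (B): For some $0<M_\mu<M_X$ and $\rho>0$,
\begin{itemize}
\item[(B.1)] $\IE X_0=\lambda_0^*<M_X$;
\item[(B.2)] $\sup\mu^*<M_\mu$ and $\sup(a^*+b^*)<1-M_\mu/M_X$;
\item[(B.3)] $\inf\min(\mu^*,a^*,b^*)>\rho$.
\end{itemize}

\begin{theorem}\label{th:garch}
Consider the TVBINGARCH model under (B.1)--(B.3).
\begin{itemize}
\item[(a)] The posterior contracts at rate $\epsilon_T$ in $d_T$.
\item[(b)] If $m\ge\iota$ and $\sup a^*+\sup b^*<1$, it contracts at rate $\eb$, and hence at rate $\epsilon_T$, in $r_T$ and in $h_T$.
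\item[(c)] If $\sup a^*+\sup b^*>1$, there is $c>0$ such that, for all large $T$, $r_T\ge c$ for $\Pi$-almost every $\psi$.
\end{itemize}
\end{theorem}

Part (a) is RK's Theorem 2, with no added hypothesis.

\section{Discussion}\label{sec:disc}

Parts (a) need only the one display in Section~\ref{sec:hell}. The core of parts (b) is Sections~\ref{sec:kl} and~\ref{sec:aff}. These already give RK's rate in $r_T$ and $h_T$ when the exponents $b_{i3}$ agree, as they do when the $K_i$ have a common prior. Section~\ref{sec:log} covers unequal exponents and improves the rate to $\eb$. By Lemma~\ref{lem:id}, the posterior then also contracts at rate $\eb$ in the loss $(T^{-1}\sum_{t=1}^T\delta_t^2)^{1/2}$, where
\[
\delta_t=\min\{1,\ |\Delta\mu_t|+|\Delta a_t|+|\Delta b_t|\}.
\]
Thus the coefficient functions themselves are recovered.

The extra condition in Theorem~\ref{th:garch}(b) comes from the prior, which forces $\sup a+\sup b<1$. Assumption (B.2) only bounds the supremum of the sum. For example, $a^*(x)=0.1+0.7x$ and $b^*(x)=0.8-0.7x$ are allowed by (B), and part (c) shows that there is then no contraction in $r_T$. In the boundary case $\sup a^*+\sup b^*=1$ we claim only part (a).

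\section{Proof of Theorems}\label{sec:proof}

\subsection{General proof strategy}

For TVBARC we fix the value of $X_0$; the unconditional statements follow by dominated convergence. In both models $\lambda^*_{t_0}$ is then nonrandom and bounded. Positive constants $c,C$, and those implied by $\lesssim$, may change from line to line. They may depend on the truth, the prior and this initial value, but not on $T$, $t$ or $\psi$. We take $T$ large. Let $\gamma=1-M_\mu/M_X$, and decrease $\rho$ so that $\lambda_t^*\ge\rho$ for all $t$. Let $\sF_t=\sigma(X_{t_0},\dots,X_t)$, which is trivial for $t<t_0$.

Fix $M_T\to\infty$ and set
\[
n=\min(M_T,\log T)\,T\eb^2 .
\]
Then $T\eb^2=o(n)$, $n/T=o(M_T^2\eb^2)$ and $T^c\le n\le T^{1-c}$. We write ``whp'' for ``with probability tending to one''. A sequence of parameter sets is \emph{negligible} if its posterior mass tends to zero in probability.

The likelihood ratio $L=L_\psi=f_\psi/f^*$ satisfies
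\begin{equation}\label{eq:one}
\IE L=1,\qquad \IE\big[\sqrt L\,e^{Tr_T^2}\big]=1,\qquad \IE\big[\sqrt L\,e^{Th_T^2}\big]=1 .
\end{equation}
The second identity is the definition of $r_T$. The third follows by successive conditioning, since Poisson laws with means $x$ and $y$ have affinity $\exp\{-(\sqrt x-\sqrt y)^2/2\}$. In view of \eqref{eq:split}, we need a lower bound on $\int L\,d\Pi$ and an upper bound on $\sup L$. The hypotheses of parts (b) are assumed in Sections~\ref{sec:kl}--\ref{sec:log}, except in Lemma~\ref{lem:id}.

\subsection{Proof of Theorems \ref{th:ar}(a) and \ref{th:garch}(a)}\label{sec:hell}

For every $\psi$,
\[
d_T^2=\frac2T\Big(1-\int\sqrt{f_\psi f^*}\Big)\le\frac2T=o(\epsilon_T^2).
\]
Hence $\{d_T>M_T\epsilon_T\}$ is eventually empty, and so is $\{d_T^2>M_T\epsilon_T\}$. \qed

\subsection{Proof of Theorems \ref{th:ar}(b) and \ref{th:garch}(b)}

\subsubsection{KL support}\label{sec:kl}

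We use two classical facts about splines \citep[Chapters XI and XII]{deboor}. If $g$ is H\"older of regularity $\iota\le m$, some $\tilde g=\sum_{j\le J}u_jB_j$ satisfies $\|\tilde g-g\|_\infty\lesssim J^{-\iota}$. Also, the $j$th coefficient of any spline is bounded in absolute value by a constant, depending only on $m$, times the sup-norm of the spline on the support of $B_j$. Applying the second fact to $\tilde g-g(x_j)$, with $x_j$ in that support, gives
\begin{equation}\label{eq:coef}
\max_j|u_j-g(x_j)|\to0\qquad(J\to\infty).
\end{equation}

\begin{lemma}\label{lem:den}
We have $\int L\,d\Pi\ge e^{-n}$ whp. Nonrandom sets $A$ with $\Pi(A)\lesssim e^{-2n}$ are negligible.
\end{lemma}

\begin{proof}
Let $J=\lceil(T/\log T)^{1/(2\iota+1)}\rceil$, so that $J^{-\iota}\le\eb$ and $J\log T\lesssim T\eb^2$. Let $\tilde\vartheta$ list the coefficients of the above approximations to the true functions, together with $\lambda_0^*$. Define
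\[
U=\{\psi:\ K_i=J\text{ for all }i,\ \|\vartheta-\tilde\vartheta\|_\infty\le\eb\}.
\]
For a small fixed $\zeta>0$, the event $\{M_1>\sup a^*+\zeta,\ M_2>\sup b^*+\zeta\}$ has positive prior probability. Given the $K_i$ and any $\tau$ in this event, the coordinates of $\vartheta$ are independent. By \eqref{eq:coef}, their densities are at least $c$ on the intervals defining $U$. Thus
\[
\Pi(U)\ge e^{-CJ\log J}(c\eb)^{3J+1}\ge e^{-CT\eb^2}.
\]

For $t>t_0$ we have $\lambda_t^*=\mu_t^*+(a_t^*+b_t^*)\lambda_{t-1}^*+a_t^*(X_{t-1}-\lambda^*_{t-1})$. Writing $\|\cdot\|_2$ for the $L^2$ norm under the truth, we get
\[
\IE\lambda_t^*\le M_\mu+\gamma\,\IE\lambda_{t-1}^*,\qquad
\|\lambda_t^*\|_2\le M_\mu+\gamma\|\lambda^*_{t-1}\|_2+(\IE\lambda_{t-1}^*)^{1/2}.
\]
So $\|\lambda_t^*\|_2$ and $\|X_t\|_2$ are bounded. On $U$ the coefficient functions are uniformly within $C\eb$ of the truth, and therefore $\lambda_t\ge\rho/2$ and $b_t\le\gamma$. Now \eqref{eq:err} gives $\|e_t\|_2\le C\eb+\gamma\|e_{t-1}\|_2$, whence $\|e_t\|_2\lesssim\eb$. By $\log x\le x-1$,
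\[
-\IE\log L=\sum_t\IE\Big[\lambda_t^*\log\frac{\lambda_t^*}{\lambda_t}+e_t\Big]
\le\sum_t\IE\frac{e_t^2}{\lambda_t}\lesssim T\eb^2\qquad\text{on }U.
\]
As $\IE(\log L)^+\le\IE L=1$, also $\IE(\log L)^-\lesssim T\eb^2$ on $U$. Jensen's inequality gives
\[
-\log\int L\,d\Pi\le-\log\Pi(U)+\frac1{\Pi(U)}\int_U(\log L)^-\,d\Pi .
\]
The right side is nonnegative with mean $O(T\eb^2)=o(n)$, so it is at most $n$ whp. The second assertion follows because $\IE\int_AL\,d\Pi=\Pi(A)$.
\end{proof}

\subsubsection{Contraction in average negative log-affinity}\label{sec:aff}

For nonrandom positive integers $k=k_T$, let
\[
W_k=\{\psi:\ D\le k,\ \max_j|\log\vartheta_j|\le T\}.
\]

\begin{lemma}\label{lem:max}
We have $\sup_{W_k}L\le T^{6k}$ whp.
\end{lemma}

\begin{proof}
Given $\psi\in W_k$, round each $\log\vartheta_j$ down to a multiple of $T^{-3}$, and call the result $\psi'$. The polynomial property of Section~\ref{sec:prop} gives $\lambda_t'\le\lambda_t\le e^{(T+1)/T^3}\lambda_t'$. Hence
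\[
\frac{L_\psi}{L_{\psi'}}=\prod_te^{\lambda_t'-\lambda_t}\Big(\frac{\lambda_t}{\lambda_t'}\Big)^{X_t}
\le\exp\Big\{\frac{T+1}{T^3}\sum_tX_t\Big\}.
\]
This bound does not depend on $\psi$, and it is at most $2$ whp because $\IE\sum_tX_t\lesssim T$. There are at most $N=k^3(2T^4+1)^k$ rounded parameters, each with $\IE L_{\psi'}=1$. By Markov's inequality, $\sum_{\psi'}L_{\psi'}\le TN$ whp. Finally, $2TN\le T^{6k}$.
\end{proof}

\begin{lemma}\label{lem:main}
Suppose that $k\log T\ge n$ and that $\{D>k\}$ is negligible. Then the set $\{T\max(r_T^2,h_T^2)>5k\log T\}$ is negligible.
\end{lemma}

\begin{proof}
Given the $K_i$, each $\vartheta_j$ is half-normal, is inverse gamma, or lies between one third of a product of two uniform variables and $1$. In each case $|\log\vartheta_j|>T$ has probability at most $Ce^{-cT}$. Since $D$ has finite prior mean and $n=o(T)$, a union bound and Lemma~\ref{lem:den} show that $\{\max_j|\log\vartheta_j|>T\}$ is negligible. So $W_k^c$ is negligible.

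Let $q_T$ be $r_T$ or $h_T$, and let $A=W_k\cap\{Tq_T^2>5k\log T\}$. By \eqref{eq:split} and Lemmas~\ref{lem:den} and~\ref{lem:max}, whp
\[
\Pi(A\mid X^{(T)})\le e^nT^{3k}\int_A\sqrt L\,d\Pi\le T^{-k}\int\sqrt L\,e^{Tq_T^2}\,d\Pi .
\]
The last integral has mean one by \eqref{eq:one}.
\end{proof}

Let $\beta=\min_ib_{i3}$ and $k=\lceil Cn/(\log T)^\beta\rceil$ with $C$ large. Since $\log k\ge c\log T$, \eqref{eq:K} gives
\[
\Pi(D>k)\lesssim\exp\{-ck(\log k)^\beta\}\le e^{-2n}.
\]
By Lemmas~\ref{lem:den} and~\ref{lem:main},
\begin{equation}\label{eq:first}
\big\{T\max(r_T^2,h_T^2)>Cn(\log T)^{1-\beta}\big\}\quad\text{is negligible.}
\end{equation}
This is contraction in $r_T$ and $h_T$ at rate $\eb(\log T)^{(1-\beta)/2}$, which equals $\epsilon_T$ when the $b_{i3}$ agree.

\subsubsection{Unequal exponents and the sharper rate}\label{sec:log}

It remains to show that Lemma~\ref{lem:main} applies with $k$ of order $n/\log T$, whatever the $b_{i3}$. We first show that a small $r_T$ forces the coefficient functions to be close to the truth. A spline with many random coefficients is unlikely to be that close.

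\begin{lemma}\label{lem:id}
Under (A) or (B) alone, $\sum_{t=1}^T\delta_t^2\le C(1+Tr_T^2)$ for every $\psi$ with $b\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the true intensity.} There are $w_*,C_*>0$ such that
\begin{equation}\label{eq:mgf}
\IE\exp\Big(\sum_tw_t\lambda_t^*\Big)\le\exp\Big(C_*\sum_tw_t\Big)
\quad\text{for all nonrandom }w_t\in[0,w_*].
\end{equation}
Indeed, fix $\gamma'\in(\gamma,1)$. For $t>t_0$ and $v$ in a small enough fixed interval $[0,v_*]$,
\[
\IE\big[e^{v\lambda_t^*}\mid\sF_{t-2}\big]
=\exp\big\{v\mu_t^*+(e^{va_t^*}-1+vb_t^*)\lambda^*_{t-1}\big\}
\le\exp\{vM_\mu+\gamma'v\lambda_{t-1}^*\}.
\]
Take $w_*=(1-\gamma')v_*$, and define $v_{T+1}=0$ and $v_t=w_t+\gamma'v_{t+1}\le v_*$. Conditioning backwards from $t=T$ bounds the left side of \eqref{eq:mgf} by $\exp(v_{t_0}\lambda^*_{t_0}+M_\mu\sum_{t>t_0}v_t)$. Since $\sum_tv_t\le\sum_tw_t/(1-\gamma')$, \eqref{eq:mgf} follows.

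\emph{Step 2: two consecutive observations.} Put $R=2C_*$ and, for $3\le t\le T$,
\[
Y_t=\frac12\sum_{j=t-1}^t\Big(\sqrt{\lambda_j}-\sqrt{\lambda_j^*}\Big)^2 .
\]
Condition on $\sF_{t-3}$ and suppose that $\lambda^*_{t-2}\le R$. The right side of \eqref{eq:err} equals
\[
\Delta\mu_t+\Delta b_t(\mu^*_{t-1}+b^*_{t-1}\lambda^*_{t-2})
+\Delta b_t\,a^*_{t-1}X_{t-2}+\Delta a_t\,X_{t-1}.
\]
Let $z$ be its largest absolute value over the three outcomes $(X_{t-2},X_{t-1})=(0,0),(1,0),(0,1)$. Taking differences gives $|\Delta a_t|\le2z$ and $|\Delta b_t|\le2z/\rho$, and then $|\Delta\mu_t|\le Cz$. So at one of these outcomes $|e_t|+|e_{t-1}|\ge z\ge c\delta_t$.

At that outcome $\lambda^*_{t-2},\lambda_{t-1}^*,\lambda_t^*$ lie in $[\rho,C]$, so its conditional probability is at least $c$. It also has $Y_t\ge c\delta_t^2$, because $|\sqrt x-\sqrt y|\ge c\min(1,|x-y|)$ when $y\le C$. Hence $\IE[e^{-Y_t}\mid\sF_{t-3}]\le e^{-\kappa\delta_t^2}$ on $\{\lambda^*_{t-2}\le R\}$, for a constant $\kappa\in(0,Rw_*]$. As $Y_t\ge0$, we have in all cases
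\begin{equation}\label{eq:step}
\IE[e^{-Y_t}\mid\sF_{t-3}]\le\exp\{-\kappa\delta_t^2(1-\lambda^*_{t-2}/R)\}.
\end{equation}

\emph{Step 3: H\"older's inequality.} Let $\mathcal T$ consist of either the even or the odd integers in $[3,T]$, and put
\[
S=\kappa\sum_{t\in\mathcal T}\delta_t^2,\qquad
V=\frac\kappa R\sum_{t\in\mathcal T}\delta_t^2\lambda^*_{t-2},\qquad
H=Th_T^2\ge\sum_{t\in\mathcal T}Y_t .
\]
Since $Y_t$ is $\sF_{t-1}$-measurable, iterating \eqref{eq:step} gives $\IE e^{S-V-H}\le1$. By \eqref{eq:mgf}, $\IE e^V\le e^{S/2}$. H\"older's inequality and \eqref{eq:one} now yield
\[
e^{S/5-Tr_T^2}
=\IE\Big[(\sqrt L\,e^H)^{1/5}\,(e^{S-V-H})^{1/5}\,(e^V)^{1/5}\,L^{2/5}\Big]\le e^{S/10}.
\]
Thus $S\le10\,Tr_T^2$. Add the two choices of $\mathcal T$ and use $\delta_1,\delta_2\le1$.
\end{proof}

Let $s=T^{-c_0}$, with $c_0>0$ so small that $n\log T=o(s^3T)$. Define the nonrandom set
\[
G=\{\psi:\ \delta_t>s\text{ for at most $sT$ indices }1\le t\le T\}.
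\]
Outside $G$ we have $\sum_{t=1}^T\delta_t^2>s^3T$. So $G^c$ is negligible by \eqref{eq:first} and Lemma~\ref{lem:id}.

We now bound the prior mass of $G$, conditionally on the $K_i$ and $\tau$. Let $g=\sum_{j\le K_i}u_jB_j$ be one of the coefficient functions, and suppose that it has $\ell=K_i-m+1\le T/4$ knot intervals. On $G$ we have $\sup g\ge\rho/2$. If $g$ is $a$ or $b$, we may therefore assume that its scale $M_1$ or $M_2$ is at least $\rho/2$, since otherwise $G$ has conditional probability zero. The $u_j$ are then independent with densities at most $C$.

Let $I_j$ be the set of $t$ for which $t/T$ lies in the open right half of the $j$th knot interval, so that $|I_j|\ge T/(4\ell)$. Call $j$ \emph{good} if $|\Delta g_t|\le s$ for more than half of the $t\in I_j$. On $G$, at most $8s\ell\le\ell/2$ indices fail to be good.

On the $j$th interval only $B_j,\dots,B_{j+m-1}$ are nonzero, and the B-spline recursion gives
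\[
B_{j+m-1}(x)\ge(\ell x-j+1)^{m-1}/(m-1)!,
\]
which is at least $c$ on the right half. Fix $u_1,\dots,u_{j+m-2}$. If two values of $u_{j+m-1}$ both make $j$ good, they both give $|\Delta g_t|\le s$ at some common $t\in I_j$, so they differ by at most $Cs$. Thus $j$ is good with probability at most $Cs$ given $u_1,\dots,u_{j+m-2}$, and these coefficients determine which earlier indices are good. A union bound over the possible sets of good indices gives
\[
\Pi(G\mid K_i)\le2^\ell(Cs)^{\ell/2}\le T^{-c\ell}.
\]

If $D>k$, then $K_i\ge k/3$ for some $i$. For $k=\lceil Cn/\log T\rceil$ with $C$ large, it follows that
\[
\Pi(G\cap\{D>k\})\le\sum_i\Pi(K_i>T/4)+3T^{-c(k/3-m)}\lesssim e^{-2n}.
\]
By Lemma~\ref{lem:den} and the negligibility of $G^c$, the set $\{D>k\}$ is negligible. Lemma~\ref{lem:main} then shows that $\{\max(r_T^2,h_T^2)>Cn/T\}$ is negligible. Since $n/T=o(M_T^2\eb^2)$, parts (b) follow. \qed

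\subsection{Proof of Theorem \ref{th:garch}(c)}

Write $\sup a^*+\sup b^*=1+4\zeta$ with $\zeta>0$. Under the prior, $a\le M_1$, $b\le M_2$ and $M_1+M_2\le1$. So either $\sup a\le\sup a^*-2\zeta$ or $\sup b\le\sup b^*-2\zeta$. By continuity, each of $a^*$ and $b^*$ is within $\zeta$ of its supremum on a fixed interval of positive length. Hence $\delta_t\ge\zeta$ for at least $cT$ indices $t$, and Lemma~\ref{lem:id} gives $r_T\ge c$ for all large $T$. \qed

\end{document}
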